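# The Plateau of Iterative Self-Improvement Is a Memory Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative self-improvement repeatedly fine-tunes a language model on those of its own answers that a verifier accepts. Liu, Dong, Shen and Lei (2026) proved a finite-sample guarantee for this loop and observed that the guarantee saturates. We determine the level at which performance itself must saturate. Suppose the base model answers each question correctly with probability at least $c$, the model class is $\Pi$, and each round uses $n$ questions with $m$ answers each. As $c\to0$, the best worst-case error is
$$(1+o(1))\min\Big\{1,\ \frac{\log|\Pi|}{nmc\log(1/c)}\Big\}.$$
Maximum likelihood reaches this level in $O(\log^2(1/c))$ rounds. No update rule improves on it within exponentially many rounds, even if it uses rejected answers and carries $|\Pi|^{\Omega(1)}$ bits between rounds. Replaying past data removes the plateau. The same lower bound gives tasks that an easy-to-hard curriculum solves in $L$ rounds, while every fixed mixture, under every bounded-memory update rule, stays at chance on all but the easiest level for exponentially many rounds.

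## 1 Introduction

Self-improvement pipelines such as STaR (Zelikman et al., 2022) alternate between generating answers, verifying them, and fine-tuning on those that pass. Liu et al. (2026) model one round as maximum-likelihood estimation (MLE) over a finite class $\Pi$. They bound the reward from below by iterating a scalar map. The error this certifies never falls below $c^{-1}\sqrt{2\log|\Pi|/n}$, where $c$ controls the smallest acceptance rates. They interpret the fixed point of the map as an inherent ceiling and suggest reinforcement learning as a way past it. They also give conditions under which an easy-to-hard curriculum has a better guarantee than a fixed mixture.

These conclusions concern guarantees for one algorithm. A guarantee can saturate while the model keeps improving, and the schedule with the better guarantee need not produce the better model. Two questions therefore remain.

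> *Where does self-improvement saturate when the update rule may be anything?*
>
> *Can a curriculum achieve something that no update rule achieves on a fixed mixture?*

A learner that stores all its data never saturates. The relevant feature of the loop is that it discards each batch and keeps only the model. We therefore allow arbitrary updates and count the bits carried between rounds.

**Our contributions.**

- **A sharper guarantee.** Iterated MLE reaches error $(1+o(1))\log|\Pi|/(nmc\log(1/c))$. The logarithmic gain comes from analyzing many rounds jointly (Section 4.2).
- **A matching lower bound for all update rules.** The leading constant is optimal. On our instances, passing the plateau requires as much memory as storing $\Omega(\log|\Pi|/\log(1/c))$ questions verbatim, for question lengths ranging from $O(\log|\Pi|)$ to $|\Pi|^{\Omega(1)}$ bits (Section 4.3).
- **An exponential advantage for curricula.** We separate the actual rewards of curricula and fixed mixtures at the same per-round budget. The advantage disappears under replay (Section 5).

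## 2 Related Work

**Theory of self-improvement.** The closest work is Liu et al. (2026), whose sampling model we adopt. Huang et al. (2024) bound the total sample complexity of sharpening in terms of coverage, and Fu et al. (2026) give $n^{-1/2}$ guarantees for iterative self-rewarding. Chen et al. (2025) find a logarithmic gain in one term of a coverage bound for a single MLE fit. Our logarithmic gain concerns Pass@1 error after iteration.

**Curricula.** Abbe et al. (2023) prove an advantage of curricula for gradient descent on parities. Rajaraman et al. (2026) reduce the rollouts needed for error $\epsilon$ from $\widetilde O(\log|\Pi|/(c\epsilon))$ to $\widetilde O((1/c+1/\epsilon)\log|\Pi|)$ by concentrating rollouts on selected questions. Our setting, like that of Liu et al., fixes the answer budget per question.

**Memory–sample tradeoffs.** Raz (2016) proved that learning parities requires quadratic memory or exponentially many samples. We borrow the high-moment potential and the truncation of unlikely paths from Raz (2017). We borrow the extractor viewpoint from Garg, Raz and Tal (2018); see also Beame et al. (2018). Recent preprints treat quantum memory, noise, and finer tradeoffs (arXiv:2612.45339, 2612.49123, 2612.42478).

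The classical theorems bound memory after every labeled example. We need a bound for a learner that chooses which answers to test, sees its rejections, and freely processes a batch carrying almost enough information to identify the target. To our knowledge, neither this bound nor the resulting sharp plateau appears in the literature.

## 3 Problem Setup and Notation

**Problem setup.** Questions are drawn from a distribution $p$. Each question $q$ has one correct answer $y^\star(q)$, which is the only answer the verifier accepts. For a model $\pi$, let $\alpha(\pi,q)$ be its acceptance probability and let $V_p(\pi)=\mathbb E_{q\sim p}\,\alpha(\pi,q)$.

A *$(d,c)$-instance* consists of $p$, $y^\star$, a model class $\Pi$ and a base model $\pi_0$, such that:

- $\log|\Pi|\le d$, and $\Pi$ contains the model that always outputs $y^\star(q)$;
- $\alpha(\pi_0,q)\ge c$ for every $q$.

With unique answers, the first condition is the realizability assumption of Liu et al. The learner knows $p$, $\Pi$ and $\pi_0$, but not $y^\star$.

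**Pipelines.** An *$M$-bit pipeline* has a state $\sigma_t$ taking at most $2^M$ values, with $\sigma_0$ fixed. Round $t=0,1,\dots$ has three steps.

1. Draw $n$ independent questions.
2. Independently for each question $q$, draw $m$ answers from any joint law determined by $(t,\sigma_t,q)$, and verify them.
3. Compute $\sigma_{t+1}$ by any randomized function of $t$, $\sigma_t$, and all questions, answers and verdicts of the round.

The output $\pi_T$ is any model determined by $(T,\sigma_T)$, and need not lie in $\Pi$. Computation and working memory within a round are unlimited. This covers rejection-sampling fine-tuning, preference optimization and policy gradients, with all changing weights and optimizer state counted in $M$.

*Anchored MLE* with parameter $\xi\in(0,1]$ draws the $m$ answers independently from $(1-\xi)\pi_0+\xi\pi_t$. It keeps the first accepted answer to each question and lets $\pi_{t+1}$ be any likelihood maximizer in $\Pi$. It uses $\log_2|\Pi|$ bits. Setting $\xi=1$ gives the algorithm of Liu et al.

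**Notation.** Logarithms are natural unless marked. We write
$$\ell=\log(1/c),\qquad n^\star=\frac{d}{mc\,\ell},\qquad e^\star=\min\{1,\ n^\star/n\}.$$

## 4 The Limit of Iterative Self-Improvement

### 4.1 The Plateau

**Theorem 4.1.** *Fix $m\ge1$ and $\eta\in(0,1)$. The following holds for all sufficiently small $c$, all $d\ge\ell^2$ and all $n\ge1$.*

*(i) On every $(d,c)$-instance and for every $T\ge\ell^2+2$, anchored MLE with $\xi=1/\ell$ satisfies, with probability at least $1-\eta$,*
$$1-V_p(\pi_T)\le(1+\eta)\,e^\star .$$

*(ii) There exist $p,\Pi,\pi_0$ with the following property. Take any $M$-bit pipeline and any $T$ with*
$$M\le e^{\eta d/1000},\qquad T\le e^{\eta^2d/(1000\ell)}.$$
*Then some $y^\star$ completes a $(d,c)$-instance on which, with probability at least $1-\eta$,*
$$1-V_p(\pi_T)\ge(1-\eta)\,e^\star .$$

**Remark (The critical budget is sharp).** If $n\le(1-\eta)n^\star$, the proof shows that every pipeline in (ii) stays at reward $(1+o(1))c$ for some $y^\star$. If $n\ge(1+\eta)n^\star$, MLE reaches a constant reward on every instance within $O(\ell^2)$ rounds.

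**Remark (Changing the objective does not help, but replay does).** Part (ii) includes reinforcement learning on the same rollout budget, so rejected answers do not improve even the leading constant in the worst case.

In contrast, suppose we sample from $\pi_0$ and retain the set of models that give probability one to every accepted pair so far. This takes $|\Pi|$ bits, or a buffer of the accepted pairs. A model with error $e$ survives with probability at most $\exp(-c\,e\,nT)$. Hence, with probability $1-\delta$, all survivors have error at most $\log(|\Pi|/\delta)/(cnT)$. The memory bound in (ii) is therefore optimal up to the constant in the exponent.

### 4.2 Maximum Likelihood Reaches the Plateau

The upper bound holds for any binary verifier, including one that accepts several answers.

**Proposition 4.2.** *Let $b,\xi>0$. Suppose that in every round $t$:*

- *each of the $n$ questions $q\sim p$ independently yields one accepted training pair with probability $A_t(q)\ge\max\{b,\ \xi\,\alpha(\pi_t,q)\}$;*
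- *the conditional law $\pi_t^+$ of the kept answer belongs to $\Pi$;*
- *$\pi_{t+1}$ maximizes the likelihood of that round's pairs over $\Pi$.*

*Let $W\ge1$ be an integer with $\lambda:=\xi/(bW^2)>1$. Let $T\ge W+1$, $\zeta>0$, $\delta\in(0,1)$ and $\Gamma=\log(3W|\Pi|/\delta)$. Then, with probability at least $1-\delta$,*
$$1-V_p(\pi_T)\le\frac{(1+\zeta)\Gamma}{nb}\left(\frac{1+2/W}{\log\lambda}+\frac1{\zeta W}\right).$$

The proof rests on the fact that a model forgets little of what its predecessor could solve. Questions that $\pi_T$ fails were therefore also failed by most recent iterates. Each accepted pair among those questions costs about $\log\lambda$ nats to fit, and one round has only $\log|\Pi|$ nats to spend.

**Remark (The unmodified algorithm).** Anchoring only keeps acceptance rates from collapsing. Liu et al. instead assume $\Pr_{q\sim p'}[\alpha(\pi_t,q)<cV_{p'}(\pi_t)]\le\gamma$ for every distribution $p'$. For $\gamma=0$, two-point distributions give $\alpha(\pi_t,q)\ge c\sup_{q'}\alpha(\pi_t,q')$. On a $(d,c)$-instance, the supremum equals one for any MLE fitted to at least one pair. Include $\pi_0$ in $\Pi$ and keep the current model when nothing is accepted. Then every iterate has acceptance rates at least $c$, and Theorem 4.1(i) also holds with $\xi=1$.

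### 4.3 No Bounded-Memory Pipeline Passes It

We describe the hard instances with several levels, so that they also serve in Section 5.

**Definition 4.3.** An *$(L,D,K,r)$-ladder* has $K$ possible answers and a secret $h=(h_1,\dots,h_L)$, each block of which takes $K^D$ values. The correct answer is $y_h(q)$. Questions are labeled by a level $0,1,\dots,L$.

- On level $0$, the answer does not depend on $h$.
- On level $i\ge1$, the answer depends only on the prefix $(h_1,\dots,h_i)$. For $q$ drawn from the level's distribution $p_i$, the answers at any $r$ distinct prefixes are independent and uniform.

The class $\Pi$ consists of the deterministic models $y_h$, and $\pi_0$ is uniform.

Ladders exist for every prime $K$ and every $2\le r\le K^D$. Identify level-$i$ prefixes with elements of $\mathbb F_{K^{iD}}$. Let $q$ be a uniform polynomial of degree less than $r$ over that field, and let the answer be the trace to $\mathbb F_K$ of its value at the prefix. Such a question has $riD\log_2K$ bits.

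For $m<K$, the outcome of $m$ distinct guesses at a uniform answer has entropy
$$H=\frac mK\log K+\Big(1-\frac mK\Big)\log\frac K{K-m},\qquad \frac mK\log K\le H\le\frac mK(1+\log K).$$
We now let the pipeline also choose the weights $w_0,\dots,w_L$ of the levels as a function of $(t,\sigma_t)$.

**Theorem 4.4.** *Fix $\eta\in(0,1)$ and $L\ge1$, and let $D\ge D_0(\eta,L)$. Consider a ladder with $K>m$ and even $r$, where $2\le r\le K^{\eta D/100}$. Put $\varepsilon=e^{-\eta^2D/(200L)}$. Suppose a pipeline has*
$$M\le\eta^2rD^2\log_2K/5000$$
*bits, and its weights always satisfy*
$$nH\,(w_1+\dots+w_i)\le(i-\eta)D\log K\qquad(i=1,\dots,L).\tag{1}$$
*Let $T\le1/\varepsilon$ and let the secret be uniform. Then, with probability at least $1-13\varepsilon$, we have $V_{p_i}(\pi_T)\le(1+\varepsilon)/K$ for every $i\ge1$.*

Condition (1) says that one round's verdicts on the first $i$ levels carry slightly less information than is needed to determine the first $i$ blocks.

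**Remark (The memory bound is the size of a replay buffer).** Take $L=1$. Any $2D$ level-one pairs accepted under $\pi_0$ determine $h$ with probability at least $1-K^{-D}$, by pairwise independence. Storing them takes $O(rD^2\log K)$ bits. So the theorem is tight within a factor $O(\eta^{-2})$ at every admissible question length. For $r=2$, questions have $2\log_2|\Pi|$ bits and the memory bound has order $\eta^2(\log|\Pi|)^2/\log K$. The exponential memory bound in Theorem 4.1 uses exponentially long questions, as it must.

## 5 Easy-to-Hard Curricula Substitute for Memory

### 5.1 Schedules

On a ladder, the model $y_{h'}$ has reward $1$ on level $i$ if $h'$ agrees with the secret on the first $i$ blocks. Otherwise it has reward $1/K$. Thus every model in $\Pi$ finds the levels weakly increasing in difficulty. We do not impose the strict power-law separation of Liu et al., which would exclude reward one on the last level.

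As in their comparison, we evaluate on $p=\frac1L\sum_{i=1}^Lp_i$, and the curriculum spends its $i$-th round on $p_i$.

### 5.2 Main Result

**Theorem 5.1.** *Let $L\ge2$, $K\ge59$, $m=1$ and $n=\lceil1.1KD\rceil$. Let $D$ be large enough in terms of $L$, and let $r$ be even with $2\le r\le K^{D/500}$. On a ladder with a uniform secret, each of the following holds with probability $1-e^{-\Omega(D/L)}$.*

*(i) The easy-to-hard curriculum reaches $V_p=1$ in $L$ rounds, using MLE updates with suitable tie-breaking and $\log_2|\Pi|$ bits.*

*(ii) Take any pipeline with $M\le rD^2\log_2K/125000$ and any $T\le e^{D/(5000L)}$. If its schedule, which may be adaptive, never gives level $j\ge1$ weight above $1/2$, then $V_{p_i}(\pi_T)\le2/K$ for all $i\ge j$. In particular, every fixed mixture has*
$$V_p(\pi_T)\le\frac1L+\frac2K .$$

*(iii) With replay of accepted pairs, the uniform mixture reaches $V_p=1$ in $L$ rounds.*

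**Remark (Why the curriculum helps).** Over $L$ rounds, the curriculum and the uniform mixture collect the same expected number of accepted pairs on each level. The curriculum delivers the evidence for a block in a single round, where it can be compressed into the model. The mixture spreads that evidence over several rounds, and Theorem 4.4 shows that partial evidence has no useful short summary.

## 6 Conclusion

For pipelines with bounded memory and a fixed answer budget, the worst-case plateau of self-improvement is $\log|\Pi|/(nmc\log(1/c))$, and maximum likelihood attains it. Replay passes the plateau, and a curriculum can take the place of replay. The hard instances are algebraic, so we do not claim that a given benchmark behaves in the same way. The exact constant for fixed $c$, and for answer budgets of order $1/c$, remains open.

# Appendix: Proofs

## A. Proofs for Section 4

### A.1 Proof of Theorem 4.1

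All $o(1)$ terms refer to $c\to0$ and are uniform in $n$ and in $d\ge\ell^2$.

*(i)* Apply Proposition 4.2 with
$$\xi=1/\ell,\quad b=1-(1-(1-\xi)c)^m,\quad W=\lceil\ell^2\rceil,\quad \zeta=\ell^{-1/2},\quad\delta=\eta .$$
Then $b=(1-o(1))mc$, $\log\lambda=(1-o(1))\ell$, $1/(\zeta W)=o(1/\ell)$ and $\Gamma\le(1+o(1))d$. The error is thus at most $(1+o(1))n^\star/n$. It is also at most $1$.

*(ii)* Let $K$ be the largest prime at most $1/c$. By the prime number theorem, $K=(1-o(1))/c$. Let $D=\lfloor d/\log K\rfloor$, so that $D\ge d/\ell-1\to\infty$ and $D\log K=(1-o(1))d$. Take a ladder with $L=1$, where $r$ is the largest even integer at most $K^{\eta D/200}$. Let $p$ give level one the weight
$$w_1=\min\Big\{1,\frac{(1-\eta/2)D\log K}{nH}\Big\}\ge(1-\eta/2-o(1))\,e^\star,$$
and level zero the rest. Every secret gives a $(d,c)$-instance.

Apply Theorem 4.4 with $\eta/2$ in place of $\eta$. For small $c$, its memory allowance is at least $r\ge e^{\eta d/1000}$. Its round allowance is $e^{\eta^2D/800}\ge e^{\eta^2d/(1000\ell)}$. Hence, with probability at least $1-\eta$, the error is at least $w_1(1-2/K)\ge(1-\eta)e^\star$. By averaging, this holds for some fixed secret. ∎

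### A.2 Proof of Proposition 4.2

Write $\alpha_\pi=\alpha(\pi,\cdot)$ and $u_\pi=1-\alpha_\pi$. Define
$$\rho(\pi,\pi')=\mathbb E_p[\alpha_\pi u_{\pi'}],$$
which measures what $\pi$ solves and $\pi'$ fails. It obeys the triangle inequality, because
$$\alpha_\pi u_{\pi''}=\alpha_\pi u_{\pi''}(u_{\pi'}+\alpha_{\pi'})\le\alpha_\pi u_{\pi'}+\alpha_{\pi'}u_{\pi''}.$$

For the analysis, independently *mark* each accepted question $q$ with probability $b/A_t(q)$. Each sampled question is then marked with probability $b$, whatever its value. For $\pi,g\in\Pi$, put
$$N_t(g)=\sum_{q\text{ marked in round }t}u_g(q),\qquad \Lambda_t(\pi)=\prod_{(q,a)\text{ kept in round }t}\frac{\pi(a\mid q)}{\pi_t^+(a\mid q)} .$$
Since $\pi_t^+\in\Pi$, we have $\Lambda_t(\pi_{t+1})\ge1$.

Given an accepted question $q$, its likelihood ratio has mean at most $\alpha_\pi(q)$. For $z\ge1$ and $u\in[0,1]$, we have $z^u\le1+(z-1)u$. A sampled question $q$ therefore contributes to $\Lambda_t(\pi)z^{N_t(g)}$ a factor of mean at most
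$$1-A_t+\alpha_\pi\big(A_t+b(z-1)u_g\big)=1-A_tu_\pi+b(z-1)\alpha_\pi u_g ,$$
with all functions evaluated at $q$. Writing $\mathbb E_t$ for expectation given the past, we obtain
$$\mathbb E_t\big[\Lambda_t(\pi)z^{N_t(g)}\big]\le\exp\big(-n\xi\rho(\pi_t,\pi)+nb(z-1)\rho(\pi,g)\big).\tag{2}$$

Let $J=\{T-W-1,\dots,T-2\}$. We use three events, each of probability at least $1-\delta/3$.

*Little is forgotten.* Apply (2) with $z=1$, Markov's inequality, and a union bound over $\pi\in\Pi$ and $T-W\le t<T$. Since $\Lambda_t(\pi_{t+1})\ge1$, we get $\rho(\pi_t,\pi_{t+1})\le\Gamma/(\xi n)$ for these $t$. The triangle inequality and the choice of $\lambda$ give
$$nb\lambda\,\rho(\pi_{t+1},\pi_T)\le b\lambda W\Gamma/\xi=\Gamma/W\qquad(t\in J).\tag{3}$$

*Few marked questions are failed by $\pi_T$.* By (2), the variable
$$Y_t(g)=\frac1{|\Pi|}\sum_{\pi\in\Pi}\Lambda_t(\pi)\,\lambda^{N_t(g)}e^{-nb\lambda\rho(\pi,g)}$$
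has conditional mean at most one. By Markov's inequality and a union bound, $\prod_{t\in J}Y_t(g)\le e^\Gamma$ for all $g\in\Pi$. Take $g=\pi_T$, keep only the term $\pi=\pi_{t+1}$ in each factor, and use (3). This yields
$$\log\lambda\sum_{t\in J}N_t(\pi_T)\le W\log|\Pi|+2\Gamma\le(W+2)\Gamma.\tag{4}$$

*Marked questions reveal the error.* For $u\in[0,1]$, we have $e^{-\zeta u}\le1-(1-e^{-\zeta})u\le1-\zeta u/(1+\zeta)$. Hence
$$\mathbb E_te^{-\zeta N_t(g)}\le\exp\Big(-\frac{\zeta nb(1-V_p(g))}{1+\zeta}\Big).$$
Markov's inequality and a union bound give, for all $g\in\Pi$,
$$\frac{nbW(1-V_p(g))}{1+\zeta}\le\sum_{t\in J}N_t(g)+\frac\Gamma\zeta .$$
Taking $g=\pi_T$ and substituting (4) completes the proof. ∎

### A.3 Proof of Theorem 4.4

The proof uses Lemmas A.1–A.3, which are stated and proved after it.

**Parameters.** Set
$$\kappa=\eta D/100,\quad P=K^\kappa,\quad k=r\lfloor\kappa\rfloor,\quad\tau=P^{-6},\quad B=P^{10}.$$
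Choose $D_0$ so that $\kappa\ge6$, $2^{\kappa-1}\ge LD$ and $L\varepsilon\le1$ for all $D\ge D_0$. Then
$$P\ge\max\{4K^4,\,LDK,\,1/\varepsilon,\,r\},\qquad r\kappa/2\le k\le P^2,\qquad K^{k/r}\le P,\qquad K^D\ge P^{100}.$$
Condition (1) with $i=L$ gives $n(1-w_0)\le LDK\le P$. For functions of the secret, $\langle f,g\rangle$ denotes the uniform average of $fg$.

**The null run.** Pad each answer list to $m$ distinct answers; the update can ignore the additions. The list partitions the answer set into $m$ singletons and the remainder. The verdicts reveal exactly which cell $C$ contains the correct answer. Call a question, its answers and this cell a *record*.

In the *null run*, the correct answer to each question of level at least one is replaced by a fresh uniform answer. Relative to its null law, a record under secret $h$ has density
$$R(h)=\frac K{|C|}\,\mathbf 1\{y_h(q)\in C\}.\tag{5}$$
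On level zero, set $R(h)=1$.

Call a batch *typical* if, for every $i\ge1$,
$$\prod_{\text{records of levels }1,\dots,i}\frac K{|C|}\ \le\ \omega_i:=K^{(i-\eta/2)D}.$$
Let $\Lambda_t(h)$ be the product of $R(h)$ over the records of round $t$ if the batch is typical, and zero otherwise. Below, $\mathbb E_0$ and $\|\cdot\|_k$ refer to the null run. Let $\mu_t(\sigma)$ be the null probability that $\sigma_t=\sigma$. States of null probability zero have probability zero under every secret, so we omit them.

**Truncated densities.** Starting from $f_{0,\sigma_0}=g_{0,\sigma_0}=1$, define
$$g_{t+1,\sigma}(h)=\mathbb E_0\big[f_{t,\sigma_t}(h)\Lambda_t(h)\mid\sigma_{t+1}=\sigma\big],\qquad f_{t+1,\sigma}=g_{t+1,\sigma}\,\mathbf 1\{g_{t+1,\sigma}\le B\}.$$
Equivalently,
$$\mu_{t+1}(\sigma')\,g_{t+1,\sigma'}(h)=\sum_\sigma\mu_t(\sigma)f_{t,\sigma}(h)\,\Pr\nolimits_h[\text{typical},\ \sigma_{t+1}=\sigma'\mid\sigma_t=\sigma].$$
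By induction,
$$\mu_t(\sigma)f_{t,\sigma}(h)\le\Pr\nolimits_h[\sigma_t=\sigma].\tag{6}$$
We show that the retained mass $\sum_\sigma\mu_t(\sigma)\langle f_{t,\sigma},1\rangle$ stays close to one.

**A moment bound.** Fix a function $\varphi$ from secrets to $[0,1]$. Conditional Jensen's inequality gives the first step below. Lemma A.2, applied in each state, and Minkowski's inequality give the second:
$$\|\langle g_{t+1,\sigma_{t+1}},\varphi\rangle\|_k\le\|\langle f_{t,\sigma_t}\varphi,\Lambda_t\rangle\|_k\le e^{P^{-3}}\big(\|\langle g_{t,\sigma_t},\varphi\rangle\|_k+P^{-20}\big).$$
For $t\le T\le P$, iterating bounds the norm by $2(\langle\varphi,1\rangle+1/B)$. Keeping a single state in the $k$-th moment gives
$$\langle g_{t,\sigma},\varphi\rangle\le2\mu_t(\sigma)^{-1/k}\big(\langle\varphi,1\rangle+1/B\big).\tag{7}$$
This is a deterministic inequality valid for every pair $(\sigma,\varphi)$, so we may now choose $\varphi$ depending on $\sigma$.

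**Mass lost by clipping.** Taking $\varphi=1$ in (7) gives $\langle g_{t,\sigma},1\rangle\le4\mu_t(\sigma)^{-1/k}$. Next take $\varphi=\mathbf 1\{g_{t,\sigma}>B\}$. By Markov's inequality, $\langle\varphi,1\rangle\le4\mu_t(\sigma)^{-1/k}/B$. Then (7) gives $\langle g_{t,\sigma},\varphi\rangle\le10\mu_t(\sigma)^{-2/k}/B$. The mass clipped in one round is therefore at most
$$\frac{10}B\sum_\sigma\mu_t(\sigma)^{1-2/k}\le\frac{10\cdot2^{2M/k}}B\le10P^{-2}.$$
Here we used concavity, $M\le2r\kappa^2\log_2K$ and $k\ge r\kappa/2$.

**Mass lost to atypical batches.** By Lemma A.3, the bound $f_{t,\sigma}\le B$ and (6), this loss is at most $L\varepsilon^{10}+BLP^{-84}$ per round. The two losses total at most $12\varepsilon^2$ per round. After $T\le1/\varepsilon$ rounds, the retained mass is at least $1-12\varepsilon$.

**The final reward.** Fix a final state, and hence the model $\pi_T$. On each level, apply Lemma A.1 with $G=1$ and $C=\{a\}$, where $a\sim\pi_T(\cdot\mid q)$. In this case $\mathbb ER(h)=KV_{p_i}(\pi_T)$. So the secrets for which some level has reward above $(1+\tau)/K$ form a fraction at most $LP^{16}K^{-D}\le LP^{-84}$. By (6), the probability of such an outcome is at most $12\varepsilon+BLP^{-84}\le13\varepsilon$. Since $\tau\le\varepsilon$, the theorem follows. ∎

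**Lemma A.1 (Few prefixes are favored).** *Let $(q,C,G)$ have any joint law in which $q\sim p_i$, $C$ is a nonempty set of answers, $0\le G\le K^k$ and $\mathbb EG\le2$. Define $R(h)$ by (5). Then at most $P^{16}$ level-$i$ prefixes satisfy $\mathbb E[G(R(h)-1)]>\tau$.*

*Proof.* Let $S$ be the set of such prefixes. For each answer $a$, put
$$Z_a=\sum_{h\in S}\big(K\mathbf 1\{y_h(q)=a\}-1\big).$$
The summands are centered and $r$-wise independent, and each lies in an interval of length $K$. Since $r$ is even, $\mathbb EZ_a^r$ is the same as under full independence. Symmetrization and Khintchine's inequality give $(\mathbb EZ_a^r)^{1/r}\le K\sqrt{r|S|}$. Hence $Z=\max_a|Z_a|$ satisfies $(\mathbb EZ^r)^{1/r}\le K^2\sqrt{r|S|}$.

The sum $\sum_{h\in S}(R(h)-1)$ is the average of $Z_a$ over $a\in C$, so it is at most $Z$. By Hölder's inequality,
$$\tau|S|\le\mathbb E[GZ]\le(\max G)^{1/r}(\mathbb EG)^{1-1/r}(\mathbb EZ^r)^{1/r}\le2PK^2\sqrt{r|S|}.$$
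Therefore $|S|\le4K^4rP^{14}\le P^{16}$. ∎

**Lemma A.2 (One round).** *Condition on any state $\sigma_t$. For every function $f$ from secrets to $[0,B]$,*
$$\mathbb E_0\langle f,\Lambda_t\rangle^k\le e^{P^{-3}}\big(\langle f,1\rangle+P^{-20}\big)^k .$$

*Proof.* With $h^1,\dots,h^k$ independent uniform secrets, the left side equals
$$\mathbb E_{h^1,\dots,h^k}\Big[\prod_jf(h^j)\cdot\mathbb E_0\prod_j\Lambda_t(h^j)\Big].$$
For a fixed tuple, we define functions $G_{i,j}$ of a level-$i$ record, starting from $G_{i,0}=1$. Let $e_j$ be the largest $i\ge1$ such that
$$\mathbb E_0\big[G_{i,j-1}(R(h^j)-1)\mid\text{level }i\big]>\tau,$$
and let $e_j=0$ if there is none. Set $G_{i,j}=G_{i,j-1}R(h^j)$ for $i>e_j$, and $G_{i,j}=G_{i,j-1}$ otherwise.

By construction, $0\le G_{i,j}\le K^k$, and its null mean on level $i$ is at most $1+j\tau\le2$. Moreover, $G_{i,j-1}$ is determined by $h^1,\dots,h^{j-1}$. Lemma A.1 thus gives
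$$\Pr[e_j=i\mid h^1,\dots,h^{j-1}]\le P^{16}K^{-iD}\qquad(i\ge1).\tag{8}$$

On a typical batch, the product of $R(h^j)$ over levels $1,\dots,e_j$ is at most $\omega_{e_j}$, where $\omega_0=1$. Use this bound for every $j$, and then drop the typicality indicator. The factors remaining on a level-$i$ record multiply to $G_{i,k}$. Since records are independent,
$$\mathbb E_0\prod_j\Lambda_t(h^j)\le\big(1+(1-w_0)k\tau\big)^n\prod_j\omega_{e_j}\le e^{P^{-3}}\prod_j\omega_{e_j}.$$
Finally, (8) and $K^{\eta D/2}=P^{50}$ give
$$\mathbb E\big[f(h^j)\,\omega_{e_j}\mid h^1,\dots,h^{j-1}\big]\le\langle f,1\rangle+BLP^{16}P^{-50}\le\langle f,1\rangle+P^{-20}.$$
Integrating out $h^k,\dots,h^1$ in this order proves the claim. ∎

**Lemma A.3 (Batches are typical).** *Condition on any state $\sigma_t$. For all but a fraction $LP^{-84}$ of the secrets $h$, the batch is atypical under $h$ with probability at most $L\varepsilon^{10}$.*

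*Proof.* Apply Lemma A.1 on each level, with $G=1$ and $C$ the set of $m$ guesses. For all but the stated fraction of secrets, the list contains the correct answer with probability at most $(1+\tau)m/K$ on every level $i\ge1$. Fix such a secret. On each of these levels, $\log(K/|C|)$ for the revealed cell $C$ then has mean at most $(1+\tau)H$.

Let $X_i$ be the sum of $\log_K(K/|C|)$ over the records of levels $1,\dots,i$. It is a sum of $n$ independent variables in $[0,1]$. By (1),
$$\mathbb EX_i\le(1+\tau)(i-\eta)D\le(i-0.9\eta)D\le LD .$$
Bernstein's inequality gives
$$\Pr[X_i>(i-\eta/2)D]\le\exp\Big(-\frac{(0.4\eta D)^2}{2LD+\frac23(0.4\eta D)}\Big)\le e^{-\eta^2D/(20L)}=\varepsilon^{10}.$$
A union bound over $i$ completes the proof. ∎

## B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

*(i)* Draw answers from $\pi_0$. In the $i$-th round, choose a model consistent with the accepted pairs, keeping the first $i-1$ blocks of the previous model if possible. Every consistent model has likelihood one, so this is an MLE.

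The number of accepted pairs is binomial with mean at least $1.1D$. By Chernoff's bound, it is at least $1.05D$ except with probability $e^{-D/880}$. Acceptance is independent of the question, so the accepted questions are independent draws from $p_i$.

Suppose the first $i-1$ blocks are correct. By pairwise independence, each wrong value of block $i$ fits each accepted pair with probability $1/K$. Some wrong value fits all of them with probability at most $K^DK^{-1.05D}$. A union bound over the $L$ rounds proves (i).

*(ii)* Condition on the blocks $h_1,\dots,h_{j-1}$. Levels below $j$ then act as level zero, and levels $j,\dots,L$ form an $(L-j+1,D,K,r)$-ladder with a uniform secret. Since $n\le1.2KD$ and $\log K\ge4$,
$$nH\le1.2D(1+\log K)\le1.5D\log K .$$
Condition (1) therefore holds with $\eta=1/5$. For the first remaining level it follows from $1.5\cdot\frac12\le\frac45$, and for all later levels from $1.5\le\frac95$. Theorem 4.4 gives the first claim.

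A fixed mixture has $w_1\le1/2$ or $w_2\le1/2$. In either case, every level $i\ge2$ has reward at most $2/K$, which gives the second claim.

*(iii)* Sample answers from $\pi_0$ for $L$ rounds of the uniform mixture, and store the accepted pairs. The number on each level is binomial with mean $n/K\ge1.1D$. The argument in (i) then recovers the blocks one at a time. ∎
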